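# On the Regret of Online Coded Caching Against the Optimal Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds for online coded caching compare a policy with an oracle confined to one family of schemes. We let both the policy and the oracle use any information-theoretically achievable scheme. Consider $N$ files, $K$ users, cache size $M$ and horizon $T$. If users request independently from an unknown popularity distribution, regret $O(K\sqrt{(M+1)T})$ is achievable for every $N$. If the requests within a slot may be correlated or adversarial, the minimax regret for large libraries is $T^{1-\Theta(1/K)}$. Moreover, with unit caches and only $8K$ files, it stays within a factor polylogarithmic in $T$ of the trivial bound $KT$ until $T=2^K$. The lower bounds hold for all online policies.

## I. Introduction

Caches placed near users reduce network traffic at peak hours. Maddah-Ali and Niesen [1], [2] showed that on a broadcast link they also create coded multicast opportunities. For non-uniform file popularities, schemes within constant multiplicative and additive gaps of the optimum are available [3], but the optimum itself is unknown in general.

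Nayak, Shah and Karamchandani [4] asked how much is lost when the popularities have to be learned. They obtained an instance-dependent constant regret against the threshold scheme of [3]. They also proved a lower bound for policies that select a subset of files and apply the decentralized scheme of [2] to it. They left open stronger oracles and more general request models. The choice of oracle matters, since a policy that matches an approximately optimal scheme may still lose linearly in $T$ against the optimal one.

This work takes the optimal static scheme as the oracle, with no restriction on placement or delivery. Its regret can be analyzed without knowing what that scheme is, and the answer depends sharply on whether users request independently.

- For independent requests, as in [4], we obtain regret at most $6K\sqrt{(M+1)T}$. The order $\sqrt T$ cannot be improved in general.
- For adversarial requests, $K\ge3$, and large enough $T$ and $N$, the minimax regret lies between
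$$\frac{M}{54K^2}\,T^{1-2/K}\qquad\text{and}\qquad 480K^2M\,T^{1-1/K}.$$
- For adversarial requests with $M=1$ and $N=8K$, every policy has regret $\Omega(KT/\log^3T)$ at every horizon $8\le T\le2^K$.

The last two statements, which are our main results, also hold up to one factor of $\log T$ when request vectors are i.i.d. over time but correlated across users.

Online learning has been applied to caching in several other works. Regret of order $\sqrt T$ is known for systems without coded multicasting [5], [6]. Pedarsani, Maddah-Ali and Niesen [7] studied coded caching with a changing set of popular files, up to constant gaps. Closest to us, Nayak, Reddy and Karamchandani [8] obtained $O(\sqrt T)$ regret for adversarial requests, and Bahadori, Shariatpanahi and Bahrak [9] proposed a ranking-based policy. Both use an oracle that selects files for the decentralized scheme.

Our lower bound constructs a request distribution for which doubly exponentially many coded placements are all exactly optimal. It borrows an amortization idea from Potechin [10] and Applebaum and Arkis [11]: an arbitrary Boolean function becomes cheap when all functions are processed together. We combine this with a commutator in the style of Barrington [12] and with codes defined by matrix-labelled graphs, as in representations of Dowling geometries [13]. The conclusion is similar in spirit to the hardness of learning matroid rank functions [14]. Here, however, the hard functions must be realized by actual codes, and those codes must be optimal caching schemes.

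Section II gives the model. Section III presents the online policies and their regret, and Section IV proves the lower bound. Section V discusses what remains open. The lemmas are proved in the Appendix.

## II. System Model

A server holds independent files $W=(W_1,\dots,W_N)$, each uniform on $\{0,1\}^F$. It reaches $K$ users over an error-free broadcast link. A *placement* is a tuple $Z=(Z_1,\dots,Z_K)$, where $Z_u$ is any function of $W$ taking at most $2^{MF}$ values and $M>0$. Given a request vector $d\in[N]^K$, the server broadcasts a function of $W$. User $u$ must recover $W_{d_u}$ from this message, $Z_u$ and $d$.

A function $r:[N]^K\to[0,K]$ is an *achievable rate profile* if the following holds for every $\epsilon>0$ and all large $F$. There is one placement under which each $d$ can be served with at most $(r(d)+\epsilon)F$ bits, and with probability at most $\epsilon$ that some user errs. The set $\mathcal R$ of achievable profiles is compact, and it is convex by memory sharing. For a distribution $P$ on $[N]^K$, the optimal expected rate is
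$$\Psi(P)=\min_{r\in\mathcal R}\mathbb E_{d\sim P}\,r(d).$$

An *online policy* $\pi$ selects $r_t\in\mathcal R$ in slot $t$, knowing $T$ and the earlier requests $d^1,\dots,d^{t-1}$. It then pays $r_t(d^t)$. Caches may be refilled between slots at no cost. Since $\mathcal R$ is convex, randomization does not help.

The minimax regrets for adversarial and for correlated requests are
$$R_{\rm adv}(T)=\inf_\pi\max_{d^1,\dots,d^T}\Big[\sum_{t=1}^Tr_t(d^t)-\min_{r\in\mathcal R}\sum_{t=1}^Tr(d^t)\Big],$$
$$R_{\rm cor}(T)=\inf_\pi\sup_P\Big[\mathbb E\sum_{t=1}^Tr_t(d^t)-T\Psi(P)\Big],$$
where in the second line the vectors $d^t$ are i.i.d. with law $P$. Restricting the supremum to $P=p^{\otimes K}$ gives the request model of [4] and defines $R_{\rm ind}(T)$. We have
$$R_{\rm ind}(T)\le R_{\rm cor}(T)\le R_{\rm adv}(T)\le KT.$$

A toy example shows why correlation matters. Suppose that a user stores $W_1\oplus W_2$. Whenever one of these files is broadcast for someone else, this user obtains the other for free. The value of a coded cache therefore depends on which files are requested together.

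We write $W_S=(W_i)_{i\in S}$ and measure information in units of $F$ bits, so that $H(W_i)=1$. Let $Y$ be any random variable, let $S_1,\dots,S_l,U'$ be disjoint sets of files, and let $U\subseteq U'$. Independence of the files and the chain rule give
$$\sum_{j=1}^lI(W_{S_j};Y\mid W_U)\le I(W_{S_1\cup\dots\cup S_l};Y\mid W_{U'}).\tag{1}$$

## III. Online Schemes and Achievable Regret

### A. Delivery for a given placement

A *partial request* $A$ is a set of (user, file) pairs with distinct users. Let $D(A)$ be its set of files, and identify $d$ with $\{(u,d_u):u\in[K]\}$. For a placement $Z$, define
$$\rho_Z(A)=\inf_XI(X;W),\qquad G_Z(A)=|D(A)|-\rho_Z(A).$$
The infimum is over finite random variables $X$, jointly distributed with $W$, such that $W_i$ is a function of $(X,Z_u)$ for every $(u,i)\in A$. Thus $\rho_Z$ is a graph entropy in the sense of Körner [15]. We call $G_Z$ the *saving*, and use the same word for $|D(d)|-r(d)$ when $r$ is a profile.

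**Lemma 1.** *For every placement $Z$, the profile $d\mapsto\rho_Z(d)$ belongs to $\mathcal R$. Conversely, for every $r\in\mathcal R$ and $\epsilon>0$, some placement satisfies $\rho_Z(d)\le r(d)+\epsilon$ for all $d$.*

The next lemma is an incremental form of the usual genie-aided converse (see, e.g., [16]). It compares two rates without evaluating either.

**Lemma 2.** *Let $A\subseteq A'$ and $S=D(A')\setminus D(A)$. Let $Z'$ be any collection of caches that includes those of the users in $A'$. Then*
$$G_Z(A')-G_Z(A)\le I(W_S;Z'\mid W_{D(A)}).$$
*If every pair in $A'\setminus A$ has its file in $S$, the left side is also nonnegative.*

Both lemmas are proved in Appendix A.

### B. Independent requests

Let $\mathcal R_0$ be the closure of the set of profiles $\rho_Z$. By Lemma 1, $\mathcal R_0\subseteq\mathcal R$, and the minimum defining $\Psi$ is always attained in $\mathcal R_0$. Our first policy acts arbitrarily in slot 1. For $s=1,2,4,\dots$, it does the following.

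- Compute the empirical distribution $\hat p$ of the $Ks$ requests in the first $s$ slots.
- In slots $s+1,\dots,2s$, use a profile in $\mathcal R_0$ that is optimal for $\hat p^{\otimes K}$.

**Theorem 1.** *This policy changes its placement at most $\lceil\log_2T\rceil$ times and gives*
$$R_{\rm ind}(T)\le6K\sqrt{(M+1)T}.$$
*For $N=2$ and $M=2-1/K$, we have $R_{\rm ind}(T)\ge c_K\sqrt T$ for some $c_K>0$.*

The upper bound depends neither on the library size nor on gaps between popularities.

*Proof.* Fix $Z$, a user $u$, and the requests $A$ of the other users. Put
$$g(i)=1+\rho_Z(A)-\rho_Z(A\cup\{(u,i)\}).$$
An additional request cannot lower the rate, and it can be served by sending the file. Hence $0\le g(i)\le1$. For $i\notin D(A)$, Lemma 2 gives $g(i)\le I(W_i;Z\mid W_{D(A)})$. By (1), these terms sum to at most $H(Z)\le KM$. Therefore
$$\|g\|_2^2\le\|g\|_1\le K(M+1).$$

Changing the users' distributions from $p$ to $\hat p$ one at a time and applying Cauchy–Schwarz gives
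$$\big|\mathbb E_{p^{\otimes K}}r-\mathbb E_{\hat p^{\otimes K}}r\big|\le K\sqrt{K(M+1)}\,\|p-\hat p\|_2\qquad(r\in\mathcal R_0).$$
The policy's excess rate is at most twice the right side. We have $\mathbb E\|p-\hat p\|_2\le(Ks)^{-1/2}$, and $s\ge t/2$ in slot $t$. The expected excess in slot $t$ is thus at most $2\sqrt2\,K\sqrt{(M+1)/t}$, a bound that is trivially true for $t=1$. Summing over $t$ proves the upper bound. The lower bound is proved in Appendix B. ∎

### C. Arbitrary requests

We use the standard guarantee for online gradient descent [17]. On a compact convex set of diameter at most $\Delta$, with linear losses whose gradients have norm at most $\gamma$, its regret is at most $\Delta\gamma\sqrt T$.

**Theorem 2.** *For $K\ge3$ and all $N,M,T$,*
$$R_{\rm adv}(T)\le\min\big\{K\sqrt{N^KT},\ 480K^2M\,T^{1-1/K}\big\}.$$

*Proof.* For the first bound, run gradient descent on $\mathcal R\subseteq[0,K]^{N^K}$. The second bound takes three steps.

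*1) A placement is nearly determined by a few files.* Fix $Z$. For $j\ge0$, let $U_j\subseteq[N]$ maximize
$$I(W_U;Z)-KM2^{-j}|U|.$$
Comparison with $U=\emptyset$ gives $|U_j|\le2^j$. Comparison with $U_j\cup S$ gives $I(W_S;Z\mid W_{U_j})\le KM2^{-j}|S|$ for every $S$ disjoint from $U_j$.

Let $G_j(A)$ be the saving $G_Z$ of the part of $A$ that asks for files in $U_j$. By Lemma 2 and (1),
$$0\le G_Z(A)-G_j(A)\le\eta_j,\qquad\text{where }\eta_j=K^2M2^{-j}.\tag{2}$$
Set $U_{-1}=\emptyset$ and $G_{-1}=0$. Since $0\le G_Z\le KM$, (2) also holds for $j=-1$.

*2) A linear representation of small norm.* Let $h_j=G_j-G_{j-1}$, so that $|h_j|\le2\eta_j$. Define
$$\theta_j(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}h_j(A').$$
Möbius inversion gives $h_j(d)=\sum_{A\subseteq d}\theta_j(A)$.

The function $h_j$ ignores requests for files outside $U_j\cup U_{j-1}$, a set of size at most $2^{j+1}-1$. So $\theta_j(A)=0$ unless $D(A)$ lies in this set. There are therefore at most $2^{(j+1)K}$ nonzero coefficients, each of magnitude at most $2^{K+1}\eta_j$. This gives
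$$\|\theta_j\|_2\le2\eta_j2^{(j+3)K/2}.$$
These bounds grow geometrically in $j$, with ratio $2^{K/2-1}\ge\sqrt2$. For $J\ge0$, the vector $\theta_Z=\sum_{j=0}^J\theta_j$ thus satisfies
$$\|\theta_Z\|_2\le7\eta_J2^{(J+3)K/2},\qquad0\le|D(d)|-\rho_Z(d)-\sum_{A\subseteq d}\theta_Z(A)\le\eta_J.\tag{3}$$

*3) The policy.* Take the closed convex hull of all pairs $(\rho_Z,\theta_Z)$. Each of its points $(r,\theta)$ has $r\in\mathcal R$ and satisfies (3). Run gradient descent on its projection to the $\theta$ coordinates, with loss $-\sum_{A\subseteq d^t}\theta(A)$. In each slot, use any profile paired with the current iterate.

The gradients have norm $2^{K/2}$. By (3) and Lemma 1, the regret is at most
$$\eta_JT+14\,\eta_J2^{(J+4)K/2}\sqrt T.$$
If $T^{1/K}\ge16$, choose the largest $J$ with $2^{J+4}\le T^{1/K}$. The regret is then at most $15\eta_JT\le480K^2MT^{1-1/K}$. If $T^{1/K}<16$, simply send all requested files. Since $G_Z\le KM$, this has regret at most $KMT\le16KMT^{1-1/K}$. ∎

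## IV. Lower Bound

The first bound in Theorem 2 treats the $N^K$ request vectors as unrelated coordinates. We now show that little can be gained over doing so.

**Theorem 3.** *Let $K\ge3$, let $n\ge\max\{2,M\}$ be an integer, and let $N\ge4Kn$. Define*
$$L(T)=\frac{M}{24K^2n^2}\min\Big\{T,\sqrt{Kn^KT}\Big\}.$$
*Then for every $T\ge1$,*
$$R_{\rm adv}(T)\ge L(T),\qquad R_{\rm cor}(T)\ge\frac{L(T)}{2\log_2T+3}.$$

**Corollary 1.** *Let $K\ge3$.*

*(a) If $T\ge\max\{2,M\}^K$ and $N\ge6KT^{1/K}$, then*
$$\frac{M}{54K^2}T^{1-2/K}\le R_{\rm adv}(T)\le480K^2M\,T^{1-1/K}.$$

*(b) If $N$ is large enough in terms of $K$ and $M$, and $T\ge N^K$, then for some $c_{K,M}>0$,*
$$c_{K,M}N^{K/2-2}\sqrt T\le R_{\rm adv}(T)\le KN^{K/2}\sqrt T.$$

*(c) If $M\ge1$, $N\ge8KM$ and $8\le T\le2^K$, then*
$$\frac{KT}{192M\lceil\log_2T\rceil^3}\le R_{\rm adv}(T)\le KT.$$

*All three statements hold for $R_{\rm cor}$ with the lower bounds divided by $2\log_2T+3$.*

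In particular, five users already rule out an $O(\sqrt T)$ bound that is independent of the library size. The corollary is derived in Appendix F.

*Proof of Theorem 3.* Put
$$k=K-1,\qquad m=\lceil M\rceil,\qquad Q=K(n-1)+2,\qquad\mu=\frac M{Q-1}.$$
Then $m\le n<Q\le Kn$ and $\mu\le1$. We call users $1,\dots,k$ *helpers*, because their requests will supply side information to user $K$. We use three disjoint sets of files, at most $4Kn$ in total:

- *core* files $\Gamma$, indexed by $\{0,\dots,k\}\times\mathbb Z_n$;
- *private* files $B$, with $m$ for each helper;
- *filler* files $\Lambda$, with $|\Lambda|=2Q$.

For $x\in\mathcal X=\mathbb Z_n^k$, single out the core files
$$S_x=\{(j,x_j):1\le j<k\},\qquad a_x=(k,x_k),\qquad b_x=(0,x_k),$$
and let $C_x=S_x\cup\{a_x,b_x\}$. Each $x$ defines $Q$ *core requests*. In all of them, helper $j<k$ asks for $(j,x_j)$. The remaining two users ask as follows.

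| Type | Helper $k$ | User $K$ | Number of requests |
|---|---|---|---|
| I | $(1,x_1)$ | $a_x$ | $1$ |
| II | $a_x$ | $b_x$ | $1$ |
| III | $b_x$ | any $i\in\Gamma\setminus C_x$ | $K(n-1)$ |

In a *background request*, we draw $c$ uniformly from $[m]$ and each helper asks for its $c$-th private file. User $K$ asks for an independent uniform filler file. These requests keep the helpers' caches occupied.

Let $P_0$ produce a uniform core request with probability $1/3$ and a background request otherwise. Define
$$g^\star=\frac{2kM}{3m}+\frac M{3Q}.$$

**Lemma 3.** *Every $r\in\mathcal R$ has expected saving at most $g^\star$ under $P_0$.*

**Lemma 4.** *For every function $\delta:\mathcal X\to\{0,\frac14\}$, there is a linear scheme that saves $kM/m$ on each background request, and saves*
$$\mu\delta(x),\qquad\mu(1-\delta(x)),\qquad\mu$$
*on the requests of types I, II and III defined by $x$, respectively.*

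These are proved in Appendices C and D. In Lemma 4, the savings on the $Q$ requests defined by $x$ add up to $\mu(Q-1)=M$. Hence all $2^{n^k}$ of these schemes are exactly optimal for $P_0$. An oracle that sees the requests can exploit their fluctuations separately for every $x$.

To quantify this, let $d^1,d^2,\dots$ be i.i.d. with law $P_0$, and set
$$\phi(T)=T\Psi(P_0)-\mathbb E\min_{r\in\mathcal R}\sum_{t=1}^Tr(d^t).$$
Every policy pays at least $\Psi(P_0)$ per slot in expectation, so $R_{\rm adv}(T)\ge\phi(T)$.

Let $\Delta_x$ be the number of type I requests for $x$ in the first $T$ slots, minus the number of type II requests for $x$. Choose $\delta(x)=1/4$ if $\Delta_x\ge0$, and $\delta(x)=0$ otherwise. Substituting $\delta\equiv1/8$ in the formulas of Lemma 4 gives expected total saving $Tg^\star$. Our choice of $\delta$ adds $\frac\mu8\sum_x|\Delta_x|$ to the total. Together with Lemma 3, this gives
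$$\phi(T)\ge\frac\mu8\sum_{x\in\mathcal X}\mathbb E|\Delta_x|.\tag{4}$$

Each $\Delta_x$ is a sum of $T$ independent symmetric variables in $\{-1,0,1\}$. With $v=2T/(3Qn^k)$, we have $\mathbb E\Delta_x^2=v$ and $\mathbb E\Delta_x^4\le v+3v^2$. By Hölder's inequality,
$$\mathbb E|\Delta_x|\ge\frac{(\mathbb E\Delta_x^2)^{3/2}}{(\mathbb E\Delta_x^4)^{1/2}}\ge\frac12\min\{v,\sqrt v\}\ge\frac13\min\Big\{\frac T{Kn^K},\sqrt{\frac T{Kn^K}}\Big\}.$$
Using $\mu\ge M/(Kn)$ and $|\mathcal X|=n^{K-1}$ in (4), we get $\phi(T)\ge L(T)$. This proves the first claim.

The second claim uses a resampling argument, given in Appendix E.

**Lemma 5.** *For any distribution in the role of $P_0$, we have $\phi(1)\le R_{\rm cor}(1)$ and $\phi(2s)-\phi(s)\le2R_{\rm cor}(s)$ for all $s\ge1$.*

The expected regret of each slot is nonnegative, so $R_{\rm cor}$ is nondecreasing. Let $J=\lfloor\log_2T\rfloor$. Summing Lemma 5 over $s=1,2,4,\dots,2^J$ gives
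$$L(T)\le L(2^{J+1})\le\phi(2^{J+1})\le(2J+3)R_{\rm cor}(T).\qquad∎$$

## V. Conclusions and Future Work

Under independent requests, a policy can come within one file per slot of the optimal coded caching scheme after $O(K^2(M+1))$ slots. Under correlated requests, Corollary 1(c) shows that no polynomial in $N$, $K$ and $M$ suffices, even with unlimited computation and free cache updates.

Several questions remain. First, the exact exponent lies between $1-2/K$ and $1-1/K$, and we have not determined it. Second, our policies optimize over sets for which no efficient description is known, so the upper bounds are information-theoretic. Third, the lower bound concerns additive regret and does not rule out fast learning up to a constant factor.

Finally, the schemes of Lemma 4 split each file into doubly exponentially many packets. Some large subpacketization is unavoidable. There are at most $2^{KMNF^2}$ binary linear placements on $F$ packets per file, so exponential weights [18] has regret $O(KF\sqrt{KMNT})$ against them. The precise tradeoff between regret and subpacketization is open.

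## VI. Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $Z$ have file length $F$. Divide longer files into $l$ blocks of $F$ bits and apply $Z$ to each block. Leftover bits are sent directly, at vanishing rate.

Fix $d$, a variable $X$ feasible for $d$, and $\epsilon>0$. The covering lemma [19, Ch. 3] gives a codebook of at most $2^{lF(I(X;W)+\epsilon)}$ sequences such that, with probability tending to one, the sequence of library blocks is jointly typical with some codeword. With the robust typicality used there, every coordinate pair then lies in the support of $(W,X)$. The server sends the index of this codeword, and every user decodes block by block. The placement does not depend on $d$, so $\rho_Z\in\mathcal R$.

Conversely, take a scheme with rates $r(d)+\epsilon$ and error probability at most $\epsilon$. Append to its message a variable that is blank when all users decode correctly and equals the requested files otherwise. The resulting $X$ is feasible for $d$, so
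$$\rho_Z(d)\le H(X)\le r(d)+\epsilon+K\epsilon+1/F.$$
Take $\epsilon$ small and $F$ large. ∎

*Lemma 2.* Let $X$ be feasible for $A'$, and put $Y=(Z',W_{D(A)})$. Generate $X'$ from $Y$ according to the conditional law of $X$ given $Y$, independently of $W$ given $Y$. Then $(X',Y)$ has the same law as $(X,Y)$. Hence $X'$ is feasible for $A$, and $I(X';W)=I(X;Y)$. Since $(X,Y)$ determines $W_S$,
$$I(X;W)\ge I(X;Y)+H(W_S\mid Y)\ge\rho_Z(A)+|S|-I(W_S;Z'\mid W_{D(A)}).$$
Taking the infimum over $X$ proves the first claim. For the second, append $W_S$ to any variable feasible for $A$. This gives $\rho_Z(A')\le\rho_Z(A)+|S|$. ∎

### B. Lower bound in Theorem 1

Let $N=2$, $M=2-1/K$ and $\mathbf 1=(1,\dots,1)$. If $d\ne\mathbf 1$, some user recovers both files from its cache and the messages for $\mathbf 1$ and $d$. The cut-set bound gives $r(\mathbf 1)+r(d)\ge1/K$.

Choose $P_\pm=p_\pm^{\otimes K}$ with $P_\pm(\mathbf 1)=\frac12\pm\epsilon$. Then every $r\in\mathcal R$ satisfies
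$$\mathbb E_{P_+}r+\mathbb E_{P_-}r\ge1/K.$$

Now consider two placements. In the first, each user stores everything except its own $1/K$ segment of file 2. In the second, each user stores everything except its own $1/(2K)$ segment of each file. In both cases the server sends the XOR of the missing requested segments, if there are any. Thus $\Psi(P_+)\le(\frac12-\epsilon)/K$ and $\Psi(P_-)\le1/(2K)$.

The two excess rates of any profile are therefore nonnegative and sum to at least $\epsilon/K$. It follows that the regrets of any policy under $P_+$ and $P_-$ sum to at least
$$\frac{T\epsilon}K\big(1-\mathrm{TV}(P_+^{\otimes T},P_-^{\otimes T})\big).$$
We have $D_{KL}(P_+\|P_-)=O_K(\epsilon^2)$. If $\epsilon$ is a small enough $K$-dependent multiple of $T^{-1/2}$, Pinsker's inequality bounds the total variation distance by $1/2$. ∎

### C. Proof of Lemma 3

By Lemma 1, it suffices to bound $\mathbb E_{P_0}G_Z$ for every placement $Z$. Let $Z'=(Z_1,\dots,Z_k)$. Suppose that the helpers together request a set $S$ and user $K$ requests $i\notin S$. Applying Lemma 2 twice gives
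$$G_Z(d)\le I(W_S;Z')+I(W_i;Z\mid W_S).\tag{5}$$

Put $z=I(W_B;Z')\le kM$. By (1), the chain rule and the cache sizes,
$$I(W_\Gamma;Z')\le kM-z,\qquad I(W_\Gamma;Z)+I(W_\Lambda;Z\mid W_B)\le KM-z.\tag{6}$$

*Core requests.* The first term of (5) is at most $I(W_{C_x};Z')$. For each $x$, the sets $C_{x+(c,\dots,c)}$ with $c\in\mathbb Z_n$ partition $\Gamma$. By (1), this term averages to at most $I(W_\Gamma;Z')/n$.

For a fixed $x$, the second terms of its $Q$ requests add up to
$$I(W_{a_x};Z\mid W_{S_x})+I(W_{b_x};Z\mid W_{S_x},W_{a_x})+\sum_{i\in\Gamma\setminus C_x}I(W_i;Z\mid W_{S_x},W_{b_x}).$$
By (1), the last sum is at most $I(W_{\Gamma\setminus C_x};Z\mid W_{C_x})$. By the chain rule, the whole expression is then at most $I(W_\Gamma;Z)$. The average core saving is therefore at most
$$\frac{I(W_\Gamma;Z')}n+\frac{I(W_\Gamma;Z)}Q.$$

*Background requests.* By (5) and (1), the average saving is at most
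$$\frac zm+\frac{I(W_\Lambda;Z\mid W_B)}{2Q}.$$

Combining the two averages with weights $1/3$ and $2/3$ and using (6),
$$\mathbb E_{P_0}G_Z\le\frac{2z}{3m}+\frac{kM-z}{3n}+\frac{KM-z}{3Q}.$$
The coefficient of $z$ is nonnegative because $m\le n\le Q$. At $z=kM$, the right side equals $g^\star$. ∎

### D. Proof of Lemma 4

*1) Encoding $\delta$ in linear maps.* We construct a finite-dimensional space $V$ over $\mathbb F_4$ and invertible linear maps $\Phi$ and $E_x$, $x\in\mathcal X$, such that
$$E_{x+x'}=E_xE_{x'},\qquad\dim\ker(I-\Phi E_x)=\delta(x)\dim V.\tag{7}$$

Let $\omega\in\mathbb F_4$ have multiplicative order three. Define $f:\mathcal X\to\mathbb Z_3$ by $f(x)=0$ if $\delta(x)=1/4$, and $f(x)=1$ otherwise. Let $V_0$ have one basis vector $e_h$ for every function $h:\mathcal X\to\mathbb Z_3$. Define invertible maps on $V_0$ by
$$\alpha e_h=\omega^{h(0)}e_h,\qquad\beta e_h=e_{h+f},\qquad\sigma_xe_h=e_{h(\cdot-x)}.$$
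The map $\beta_x=\sigma_x^{-1}\beta\sigma_x$ sends $e_h$ to $e_{h+f(\cdot+x)}$. Hence $\alpha\beta_x=\omega^{f(x)}\beta_x\alpha$, that is,
$$\alpha^{-1}\sigma_x^{-1}\beta^{-1}\sigma_x\,\alpha\,\sigma_x^{-1}\beta\sigma_x=\omega^{f(x)}I.\tag{8}$$

On $V=V_0^4$, set
$$E_x(v_1,v_2,v_3,v_4)=(\sigma_xv_1,\ \sigma_x^{-1}v_2,\ \sigma_xv_3,\ \sigma_x^{-1}v_4),$$
$$\Phi(v_1,v_2,v_3,v_4)=(\alpha^{-1}v_4,\ \beta v_1,\ \alpha v_2,\ \beta^{-1}v_3).$$
The first identity in (7) holds because $\mathcal X$ is abelian. A vector is fixed by $\Phi E_x$ exactly when
$$v_2=\beta\sigma_xv_1,\quad v_3=\alpha\sigma_x^{-1}v_2,\quad v_4=\beta^{-1}\sigma_xv_3,\quad v_1=\alpha^{-1}\sigma_x^{-1}v_4.$$
The first three equations express $v_2,v_3,v_4$ in terms of $v_1$. By (8), the fourth then reads $v_1=\omega^{f(x)}v_1$. The fixed space has dimension $\dim V_0$ if $f(x)=0$, and is zero otherwise. This proves (7).

*2) A code on the core files.* Write $E_{j,a}$ for $E_x$ when $x$ has entry $a$ in position $j$ and zeros elsewhere. Given $y_0,\dots,y_{k-1}\in V$, put $y_k=\Phi^{-1}y_0$ and define
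$$c_{(0,a)}=y_0,\qquad c_{(j,a)}=y_j-E_{j,a}y_{j-1}\qquad(1\le j\le k,\ a\in\mathbb Z_n).$$
These vectors $c$ form a linear code $\mathcal C\subseteq V^\Gamma$. A codeword determines $y_0,\dots,y_{k-1}$ successively, so $\dim\mathcal C=k\dim V$. The codimension of $\mathcal C$ is $(Kn-k)\dim V=(Q-1)\dim V$.

*3) Placement.* Each helper stores a fraction $M/m$ of each of its private files. This saves $kM/m$ on every background request.

Divide a fraction $\mu$ of every core file into blocks, each an element of $V$. Rounding losses vanish as $F\to\infty$. For each tuple $w\in V^\Gamma$ of corresponding blocks, user $K$ stores the coset $w+\mathcal C$. This uses memory $\mu(Q-1)=M$.

*4) Delivery.* On a core request, the server sends the set $S$ of files requested by the helpers in full. It also sends the remaining fraction $1-\mu$ of the file $i$ requested by user $K$. In each coded block, that user then knows $w_i$ up to an element of the subspace
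$$V_{S,i}=\{c_i:\ c\in\mathcal C,\ c_S=0\}.$$
The server resolves this with $\dim V_{S,i}$ field symbols. The saving is $\mu(1-\dim V_{S,i}/\dim V)$.

In all three types, $S$ contains $S_x$. The codewords vanishing on $S_x$ are those with $y_j=E_{j,x_j}y_{j-1}$ for $1\le j<k$. They are parametrized by $y_0\in V$, and by (7) they satisfy
$$c_{a_x}=\Phi^{-1}(I-\Phi E_x)y_0,\qquad c_{b_x}=y_0.$$

- In type I, $S=S_x$ and $i=a_x$. Then $\dim V_{S,i}=(1-\delta(x))\dim V$, and the saving is $\mu\delta(x)$.
- In type II, $S=S_x\cup\{a_x\}$ and $i=b_x$. Then $V_{S,i}=\ker(I-\Phi E_x)$, and the saving is $\mu(1-\delta(x))$.
- In type III, $S=S_x\cup\{b_x\}$. Then $y_0=0$, so $c=0$, and the saving is $\mu$.

Request vectors outside the support of $P_0$ are served by sending the requested files. ∎

### E. Proof of Lemma 5

For the first claim, draw a request vector from $P_0$ and let $P$ be the point mass on it. On average, a policy pays at least $\Psi(P_0)$ in the first slot, while $\mathbb E\Psi(P)=\Psi(P_0)-\phi(1)$.

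For the second, draw $q_1,\dots,q_{2s}$ independently from $P_0$ and let $P$ be their empirical distribution. Then
$$\mathbb E\Psi(P)=\Psi(P_0)-\frac{\phi(2s)}{2s}.$$
Generate the requests as $d^t=q_{i_t}$, with independent uniform indices $i_t\in[2s]$.

Fix a policy and a slot $t\le s$. Choose a set $J$ of $s$ indices that contains $i_1,\dots,i_{t-1}$ and depends only on these indices. Condition on $i_1,\dots,i_{t-1}$ and $(q_j)_{j\in J}$. This determines $r_t$. The conditional law of $d^t$ is $\frac12P_J+\frac12P_0$, where $P_J$ is the empirical distribution of $(q_j)_{j\in J}$. These are $s$ independent samples from $P_0$, so
$$\mathbb E\,r_t(d^t)\ge\tfrac12\mathbb E\Psi(P_J)+\tfrac12\Psi(P_0)=\Psi(P_0)-\frac{\phi(s)}{2s}.$$
Summing over $t\le s$, the policy's regret averaged over $P$ is at least $\frac12(\phi(2s)-\phi(s))$. Some $P$ attains at least this average. ∎

### F. Proof of Corollary 1

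The upper bounds follow from Theorem 2 and the trivial bound $KT$. For (a), apply Theorem 3 with $n=\lceil T^{1/K}\rceil\le\frac32T^{1/K}$, so that $Kn^K\ge T$. For (b), apply it with $n=\lfloor N/(4K)\rfloor$, so that $Kn^K\le T$.

For (c), set
$$\kappa=\lceil\log_2T\rceil\in[3,K],\qquad n=\max\{2,\lceil M\rceil\}\le2M,\qquad b=\lfloor K/\kappa\rfloor\ge\frac K{2\kappa}.$$
Form $b$ groups of $\kappa$ users and give each group its own $4\kappa n$ files. This requires at most $8KM$ files. In each slot, draw one request vector $d$ from the distribution $P_0$ for $\kappa$ users, and let every group make that request in its own files. Leftover users repeat the request of the first user. Call the resulting vector $\tilde d$.

Apply Lemma 4 in every group, and give leftover users the cache of the first user. All savings in that lemma are then multiplied by $b$.

Conversely, take any placement $Z$ for the whole system. Merge the $b$ copies of each file into one file of $bF$ bits, pad the unused files to this length, and merge the caches of the $b$ copies of each user. This gives a placement $\bar Z$ for $\kappa$ users with cache size $M$. Any variable feasible for $\tilde d$ under $Z$ is feasible for $d$ under $\bar Z$, so $\rho_Z(\tilde d)\ge b\,\rho_{\bar Z}(d)$. By Lemma 3, the expected saving is at most $bg^\star$.

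The proof of Theorem 3 therefore applies with both of its lower bounds for $\kappa$ users multiplied by $b$. Since $\kappa n^\kappa\ge T$,
$$R_{\rm adv}(T)\ge\frac{bMT}{24\kappa^2n^2}\ge\frac{KT}{192M\kappa^3},$$
and $R_{\rm cor}(T)$ is at least this quantity divided by $2\log_2T+3$. ∎
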